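# The Value of Subgradient Bounds in Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overfitting in convex regression is commonly reduced by confining the subgradients to a ball or a box. We ask what such a restriction is worth and whether its shape matters. When the subgradients lie in a convex body $K\subset\mathbb R^d$, the design is uniform on the unit cube and the errors are Gaussian, we prove that the minimax prediction risk is asymptotic to $c_d\,\mathrm{vol}(K)^{2/(d+4)}(\sigma^2/n)^{4/(d+4)}$. Thus only the volume of $K$ matters. We also prove that $c_d$ lies between two positive absolute constants. This rests on a new bound for the $L_2$ metric entropy of convex functions, whose dependence on the dimension cannot be obtained from uniform approximation.

*Keywords:* Convex regression, Lipschitz regularization, Weight restriction, Minimax risk, Metric entropy

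## 1 Introduction

Convex regression, which goes back to Hildreth (1954), is a standard tool for estimating cost and production functions. The least squares fit is unstable near the boundary of the domain, so its slopes are often restricted. Lipschitz convex regression (LCR; Mazumder et al., 2019) confines them to a ball around the origin. Liao et al. (2024) proved the instability in several dimensions and proposed two further restrictions. Their augmented Lipschitz convex regression (ALCR) uses a ball around a reference vector, and their weight-restricted convex regression (WRCR) uses a box.

ALCR does best in their first simulated comparison, and WRCR does best on their electricity data. This suggests a question about the restrictions themselves. How much is it worth to know that the subgradients lie in a given set, and is a ball worth more than a box?

Existing theory identifies only the rate. The entropy bound of Bronshtein (1976) leads to the minimax rate $n^{-4/(d+4)}$; see Balázs et al. (2015), Han and Wellner (2016), Kur et al. (2024) and Wang (2026). Guntuboyina and Sen (2013) allow a separate slope bound for each coordinate, and these enter their entropy estimate through a sum. The upper and lower constants in these results do not match, so they cannot rank two restrictions of similar size. To our knowledge, neither the dependence of the risk on the subgradient set nor the order of its constant in $d$ has been determined.

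This paper makes three contributions.

*The subgradient set*: The normalized minimax risk converges, and its limit depends on the set only through its volume. The potential of an optimal transport map onto the set is least favorable.

*The dimension*: The remaining constant is bounded above and below uniformly in $d$. For cubic weight restrictions we prove this at finite sample sizes, through an $L_2$ entropy bound $(C/\epsilon)^{d/2}$ with absolute $C$. The sup-norm entropy is at least $(cd/\epsilon)^{d/2}$, so the usual risk bound based on it loses a factor of order $d^2$.

*Comparison of restrictions*: We obtain the exact relative efficiencies of the restrictions behind LCR, ALCR and WRCR.

Section 2 gives the setting. Sections 3 and 4 treat the subgradient set and the dimension, Section 5 compares the restrictions, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

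### 2.1 Convex regression with bounded subgradients

We observe $y_i=f(x_i)+\varepsilon_i$ for $i=1,\dots,n$, where $x_i\in\Omega=[0,1]^d$. For a compact convex set $K\subset\mathbb R^d$, let
$$\mathcal F(K)=\{f:\Omega\to\mathbb R\text{ continuous and convex}:\ \partial f(x)\subset K\text{ for all }x\in\operatorname{int}\Omega\}.$$
Each member extends to a convex function on $\mathbb R^d$ with all subgradients in $K$, by taking the supremum of its supporting affine functions at interior points.

Least squares over $\mathcal F(K)$ gives ALCR when $K=\{\beta:\|\beta-b_0\|\le L_0\}$, and LCR when in addition $b_0=0$. It gives WRCR when $K=\{\beta:l_0\le\beta\le u_0\}$.

For a design density $\kappa$, the minimax prediction risk of a class $\mathcal G$ is
$$R_n(\mathcal G)=\inf_{\hat f}\sup_{f\in\mathcal G}\mathbb E\int_\Omega(\hat f-f)^2\kappa .$$
The infimum is over all estimators, which may use $\mathcal G$, $\kappa$ and the error variance.

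### 2.2 Notations

We write $\theta=4/(d+4)$ and $q(x)=\|x\|^2/2$. The volume of a set $S$ is $|S|$, and the unit ball has volume $\omega_d\le(2\pi e/d)^{d/2}$.

By Alexandrov's theorem, a convex function has a second-order Taylor expansion almost everywhere. Inside determinants, $D^2f$ is the Hessian in this expansion. Inequalities such as $D^2u\succeq-\Lambda$ are meant in the sense of distributions.

The letters $c,C$ denote positive **absolute** constants. The letter $A$ denotes a constant that may depend on $d$, $K$ and $\kappa$. All three may change from line to line.

## 3 The role of the subgradient set

We use the following assumptions.

**A1.** The $x_i$ are i.i.d. with a continuous, positive density $\kappa$ on $\Omega$.

**A2.** The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and independent of the $x_i$.

**A3.** $K$ is compact and convex with nonempty interior.

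**Theorem 1.** *There is a constant $c_d$, depending only on $d$, such that under **A1**–**A3**,*
$$\lim_{n\to\infty}\Big(\frac n{\sigma^2}\Big)^{\frac4{d+4}}R_n(\mathcal F(K))=c_d\,|K|^{\frac2{d+4}}\Big(\int_\Omega\kappa^{\frac d{d+2}}\Big)^{\frac{d+2}{d+4}}.$$

Two restrictions of equal volume are therefore asymptotically equally informative, whatever their shapes, positions and orientations. Dividing the volume by four is worth as much as doubling the sample.

**Remark 1.** The proof shows that the normalized minimax risk near a given $f$ is $c_d\Phi(f)$, where
$$\Phi(f)=\int_\Omega\kappa^{1-\theta}(\det D^2f)^{\theta/2}.$$
This does not involve $K$. The restriction acts only through the bound $\int_\Omega\det D^2f\le|K|$. The maximum of $\Phi$ is attained when $\nabla f$ transports the density proportional to $\kappa^{d/(d+2)}$ to the uniform distribution on $K$.

**Remark 2.** The classical exact risk constant, for ellipsoids, is due to Pinsker (1980). Reducing a problem about convexity to a paraboloid is familiar from polytope approximation (Gruber, 1993). Cheng and Zhang (2026) use such a reduction for Gaussian averages of convex functions, where $\int(\det D^2f)^{1/d}$ appears.

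## 4 The role of the dimension

By Theorem 1, the size of $c_d$ can be found from a single set $K$, and we choose a cube. Let $\mathcal C_d=\mathcal F([0,1]^d)$ and $\mathcal C_d^0=\{f\in\mathcal C_d:\int_\Omega f=0\}$. Let $N_d(\epsilon)$ be the least number of $L_2(\Omega)$ balls of radius $\epsilon$, centered in $\mathcal C_d^0$, that cover $\mathcal C_d^0$.

**Theorem 2.** *For all $d\ge1$ and $0<\epsilon\le1/d$,*
$$\log N_d(\epsilon)\le(C/\epsilon)^{d/2}.$$

**Theorem 3.** *(i) Assume **A1** with $\kappa\equiv1$, and **A2**. Let $K=l_0+[0,a]^d$, where $a\le2^d\sigma$ and $na^2/\sigma^2\ge(Cd)^{3d/2}$. Then*
$$c\,a^{\frac{2d}{d+4}}\Big(\frac{\sigma^2}n\Big)^{\frac4{d+4}}\le R_n(\mathcal F(K))\le C\,a^{\frac{2d}{d+4}}\Big(\frac{\sigma^2}n\Big)^{\frac4{d+4}}.$$

*(ii) The constants in Theorem 1 satisfy $c\le c_d\le C$ for all $d\ge1$.*

For fixed $a/\sigma$, part (i) allows $d$ to grow like a small multiple of $\log n/\log\log n$.

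**Remark 3.** Theorem 2 fails in the supremum norm. For $r=3\sqrt\epsilon\le1/(4d)$, a maximal packing places at least $\{2\omega_d(2r)^d\}^{-1}$ disjoint balls $B(z_j,r)$ in $\Omega$. Add any subset of the bumps $(r^2-\|x-z_j\|^2)_+/2$ to $q$. The resulting functions belong to $\mathcal C_d$, and they remain more than $2\epsilon$ apart after their means are subtracted. So the sup-norm entropy is at least $(cd/\epsilon)^{d/2}$.

A similar factor $d$ separates inscribed from arbitrarily placed polytopes approximating the Euclidean ball (Ludwig et al., 2006).

**Remark 4.** The proof of Theorem 2 uses convexity only on coordinate planes of bounded dimension. On each plane it builds a quadratic form adapted to the current approximation. These forms do not commute, and we combine them using a trace inequality of Sutter et al. (2017).

## 5 Lipschitz bounds versus weight restrictions

Under the uniform design, Theorems 1 and 3 show that the limit of $(n/\sigma^2)^\theta R_n$ is, up to absolute constants,
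$$\frac1d\,L_0^{\frac{2d}{d+4}}\quad\text{for the ALCR class},\qquad\prod_{j=1}^d\big(u_0(j)-l_0(j)\big)^{\frac2{d+4}}\quad\text{for the WRCR class}.$$

Ratios are known exactly. Under **A1**–**A3**, replacing $K$ by $K'$ multiplies the risk asymptotically by $(|K'|/|K|)^{2/(d+4)}$.

| $K$ | $K'$ | Risk multiplier | Large $d$ |
|---|---|---|---|
| ALCR ball | smallest LCR ball containing it | $(1+\Vert b_0\Vert/L_0)^{2d/(d+4)}$ | $(1+\Vert b_0\Vert/L_0)^2$ |
| LCR ball | its nonnegative part | $4^{-d/(d+4)}$ | $1/4$ |
| cube | circumscribed ball | $\{\omega_d(\sqrt d/2)^d\}^{2/(d+4)}$ | $\pi e/2$ |
| ball | circumscribed cube | $(2^d/\omega_d)^{2/(d+4)}$ | $2d/(\pi e)$ |

Describing a cube by a ball never costs more than $\pi e/2<4.27$, whereas the reverse cost grows linearly in $d$.

Unequal widths favor the box. The 10th to 90th percentile ranges in Table 3 of Liao et al. (2024) have widths $6.4$, $0.8$, $75.4$ and $41.3$. Replacing that box by its circumscribed ball gives a multiplier of about $5.7$.

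**Remark 5.** These results concern the best estimator under each restriction. For the ALCR and WRCR estimators themselves they give lower bounds on the worst-case risk. Least squares with a Lipschitz bound attains the minimax rate only for $d\le3$ (Kur et al., 2024; Wang, 2026).

## 6 Conclusions

The asymptotic value of a subgradient restriction is set by its volume, with a constant that is of order one in every dimension.

We have no closed form for $c_d$ and do not know whether it converges. The absolute constants from our proofs are far apart, and the estimators used in the proofs are not practical. It would be useful to attain the limit efficiently and to extend Theorem 3(i) to general $K$.

## Appendix: Proofs

Let $R^W_T(\mathcal G)$ be the minimax risk, for the same loss, in the white noise model $dY=f\,dx+(T\kappa)^{-1/2}dW$ on $\Omega$. We call $T\kappa$ its precision. We use four standard facts.

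**(F1)** A uniformly bounded, uniformly Lipschitz class of convex functions on $\Omega$ has sup-norm entropy $O(\epsilon^{-d/2})$, with a constant depending on $d$ and the two bounds (Bronshtein, 1976).

**(F2)** By Bernstein's inequality and a union bound, least squares over a finite set $\mathcal N$ has risk at $f$ at most
$$C\Big\{\min_{g\in\mathcal N}\int(g-f)^2\kappa+\frac{\sigma^2+\max_{g\in\mathcal N}\|g-f\|_\infty^2}{n}\,\log(2\,\#\mathcal N)\Big\}.$$
In white noise the fraction is replaced by $1/T$, and the data and loss may both be restricted to a measurable subset of $\Omega$.

**(F3)** For a uniformly bounded class, the minimax risk in either model is the supremum of the Bayes risks of finitely supported priors (Le Cam, 1986, Chapter 2). Taking product priors shows that minimax risks add over independent problems with unrelated parameters.

**(F4)** Suppose that almost every point $z$ of a bounded open set lies in arbitrarily small members of a family of closed subsets, with volume$/$diameter$^d$ bounded below by a positive number depending on $z$. Then finitely many disjoint members cover the set up to arbitrarily small measure (Vitali's theorem; Saks, 1937, Chapter IV).

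Theorem 1 rests on two lemmas. Fix $f_*\in\mathcal F(K)$ and put $\mathcal B_\delta=\mathcal B_\delta(f_*)=\{f\in\mathcal F(K):\|f-f_*\|_\infty\le\delta\}$.

**Lemma 1.** *There is a finite $c_d$, depending only on $d$, such that*
$$\lim_{\delta\downarrow0}\liminf_{T\to\infty}T^\theta R_T^W(\mathcal B_\delta)=\lim_{\delta\downarrow0}\limsup_{T\to\infty}T^\theta R_T^W(\mathcal B_\delta)=c_d\Phi(f_*).$$

**Lemma 2.** *If $\sigma=1$, the same holds with $n^\theta R_n$ in place of $T^\theta R_T^W$.*

### A.1 Proof of Lemma 1

*Step 1: Smoothing.* Mollifications $f^t$ of the extension of $f_*$ belong to $\mathcal F(K)$ and converge uniformly to $f_*$. Their Hessians converge to $D^2f_*$ wherever $f_*$ has a second-order expansion. The map $\nabla f^t$ is injective where $\det D^2f^t>0$, so $\int_\Omega\det D^2f^t\le|K|$. Fatou's lemma gives
$$\int_\Omega\det D^2f_*\le|K|,\qquad\Phi(f_*)\le\liminf_{t\downarrow0}\Phi(f^t).\tag{A.1}$$

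*Step 2: The constant.* Let $\mathcal U$ consist of the functions $u:\mathbb R^d\to\mathbb R$ that vanish outside $\Omega$ and make $u+q$ convex. Monotonicity of derivatives along coordinate lines gives $(u+q)|_\Omega\in\mathcal C_d$, and hence $|u|\le1$. Also $D^2u\succeq-\mathbf 1_\Omega I$, since this matrix measure is supported in $\Omega$.

Let $\rho(T)$ be the white noise minimax risk of $\mathcal U$ when $\kappa\equiv1$. By (F1) and (F2), $T^\theta\rho(T)$ is bounded.

For any $u_z\in\mathcal U$ indexed by $z\in\{0,\dots,m-1\}^d$, the function $\sum_zm^{-2}u_z(mx-z)$ belongs to $\mathcal U$. Rescaling and (F3) give $\rho(m^{d+4}T)\ge m^{-4}\rho(T)$. Since $\rho$ is nonincreasing, letting $m\to\infty$ shows that
$$c_d:=\sup_{T>0}T^\theta\rho(T)=\lim_{T\to\infty}T^\theta\rho(T).$$

*Step 3: Cells.* For a positive definite $\Lambda$, call $P=z+s\Lambda^{-1/2}\Omega$ a $\Lambda$-cell, and put
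$$\mathcal U(P,\Lambda)=\{x\mapsto s^2u(\Lambda^{1/2}(x-z)/s):u\in\mathcal U\}.$$
These are the continuous functions that vanish outside $P$ and have Hessian $\succeq-\Lambda$. At constant precision $T$ and with unweighted loss, this class has minimax risk $s^4|P|\,\rho(s^4|P|T)$. This is at most, and is asymptotic to,
$$c_d\,T^{-\theta}|P|(\det\Lambda)^{\theta/2}.\tag{A.2}$$

*Step 4: Lower bound.* Let $\eta>0$, and let $g=f^t$ be within $\delta/2$ of $f_*$. Apply (F4) on the open set where $D^2g\succ0$, taking $\Lambda$ to be a multiple of $D^2g(z)$ slightly below it. We obtain finitely many disjoint $\Lambda_j$-cells $P_j\subset\Omega$ with $s_j^2\le\delta/2$, with $\Lambda_j\preceq D^2g$ on $P_j$, and with
$$\sum_j(\min_{P_j}\kappa)(\max_{P_j}\kappa)^{-\theta}|P_j|(\det\Lambda_j)^{\theta/2}\ge\Phi(g)-\eta.$$

For any $u_j\in\mathcal U(P_j,\Lambda_j)$, the function $g+\sum u_j$ is convex on $\mathbb R^d$. It is at most a constant plus $\max_{\beta\in K}\beta^Tx$, so its subgradients lie in $K$. It therefore belongs to $\mathcal B_\delta$.

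By (F3) and (A.2), $\liminf T^\theta R_T^W(\mathcal B_\delta)\ge c_d(\Phi(g)-\eta)$. Let $\eta,t\downarrow0$ and use (A.1).

*Step 5: A cutoff.* Fix $\eta\in(0,1)$ and a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $\operatorname{int}\Omega$, with $|\{\chi=1\}|\ge1-\eta$. Suppose that $w+q$ is convex and $|w|\le\delta_0$ on $\Omega$.

For small $\delta_0$, the subgradient inequality at distance $\sqrt{\delta_0}$ gives $\|\nabla w\|\le3\sqrt{\delta_0}$ almost everywhere on the support of $\chi$. Hence, if $\delta_0=\delta_0(\chi,\eta)$ is small enough,
$$D^2(\chi w)=\chi D^2w+\nabla\chi\nabla w^T+\nabla w\nabla\chi^T+wD^2\chi\succeq-(1+\eta)I.$$

*Step 6: Upper bound.* The positive function $\varphi=\kappa^{1-\theta}\det(D^2f_*+\eta I)^{\theta/2}$ is integrable, by Step 1 applied to $f_*+\eta q$. Almost every $z$ is a Lebesgue point of $\varphi$ at which $f_*$ has a second-order Taylor polynomial $p_z$.

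At such a point put $\Lambda=D^2f_*(z)+\eta I$. For small $s$, the cell $P=z+s\Lambda^{-1/2}\Omega$ lies in $\Omega$ and satisfies
$$\sup_P|f_*-p_z|\le\frac{\delta_0s^2}2,\qquad(\max_P\kappa)(\min_P\kappa)^{-\theta}|P|(\det\Lambda)^{\theta/2}\le(1+\eta)\int_P\varphi.$$
By (F4), finitely many disjoint such cells cover all but measure $\eta$ of $\Omega$. Take $\delta\le1$ below $\delta_0s^2/2$ for each of them.

Let $\chi_P$ be $\chi$ transported to $P$. For $f\in\mathcal B_\delta$, Step 5 gives $\chi_P(f-p_z)\in\mathcal U(P,(1+\eta)\Lambda)$. Adding independent noise to $\chi_P(dY-p_z\,dx)$ produces an observation of this function at constant precision $T\min_P\kappa$. By (A.2), we can estimate $f$ on $\{\chi_P=1\}$ with risk at most $(1+\eta)^3c_dT^{-\theta}\int_P\varphi$.

The rest of $\Omega$ has measure at most $2\eta$. There, (F1) and (F2) give risk at most $A(\eta\epsilon^2+\epsilon^{-d/2}/T)$. At $\epsilon=(\eta T)^{-\theta/2}$ this is $A\eta^{1-\theta}T^{-\theta}$. Summing the risks and letting $\eta\downarrow0$ completes the proof. ∎

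### A.2 Proof of Lemma 2

We exchange observations one at a time, in the spirit of the Lindeberg method of Korada and Montanari (2011).

*Step 1: One observation.* Let $U$ take finitely many values in a ball of radius $\delta$ in a Hilbert space. Observe $U$ in standard Gaussian noise at signal-to-noise ratio $s$. Let $\Sigma_s$ be the posterior covariance, and put $e(s)=\mathbb E\operatorname{tr}\Sigma_s$.

The mutual information at $s=1$ is $\frac12\int_0^1e(s)\,ds$ (Guo et al., 2005), and $e'(s)=-\mathbb E\operatorname{tr}\Sigma_s^2$ (Payaró and Palomar, 2009). Since $\operatorname{tr}\Sigma_s\le\delta^2$, we have $-\delta^2e\le e'\le0$. So the information lies between $(1-\delta^2)e(0)/2$ and $e(0)/2$.

*Step 2: Interpolation.* Let $\delta\le1/2$ and fix a finitely supported prior on $\mathcal B_\delta$. Suppose we observe $m$ regression pairs together with white noise of precision $t\kappa$. Let $I(m,t)$ be the mutual information and $M(m,t)$ the Bayes risk.

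Apply Step 1 conditionally on these data, once to $f(x_{m+1})$ given $x_{m+1}$ and once to $f\in L_2(\kappa)$. Both $I(m+1,t)-I(m,t)$ and $I(m,t+1)-I(m,t)$ then lie in
$$\big[(1-\delta^2)M(m,t)/2,\ M(m,t)/2\big].$$
By (F1) and (F2), $M(m,n-1-m)\le An^{-\theta}$, uniformly in the prior and in $\delta$. Telescoping gives
$$|I(n,0)-I(0,n)|\le A\delta^2n^{1-\theta}.$$

*Step 3: Risks.* Let $n'=\lfloor(1-\delta)n\rfloor$. Since $M$ is nonincreasing in both arguments,
$$\tfrac{n-n'}2(1-\delta^2)M(n,0)\le I(n,0)-I(n',0)\le\tfrac{n-n'}2M(0,n')+A\delta^2n^{1-\theta}.$$
By (F3), $(1-\delta^2)R_n(\mathcal B_\delta)\le R^W_{n'}(\mathcal B_\delta)+A\delta n^{-\theta}$. The same argument applies with the two models interchanged. Let $n\to\infty$, then let $\delta\downarrow0$ and use Lemma 1. ∎

### A.3 Proof of Theorem 1

Dividing the responses by $\sigma$, we may assume $\sigma=1$. Hölder's inequality and (A.1) give, on $\mathcal F(K)$,
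$$\Phi\le\Phi^*:=|K|^{\theta/2}\Big(\int\kappa^{d/(d+2)}\Big)^{(d+2)/(d+4)}.$$

By Brenier (1991), the gradient of a convex function $f_*$ transports the density proportional to $\kappa^{d/(d+2)}$ to the uniform distribution on $K$. As $K$ is convex, $f_*\in\mathcal F(K)$. The Jacobian equation holds almost everywhere (McCann, 1997, Theorem 4.4):
$$\det D^2f_*=|K|\,\kappa^{d/(d+2)}\Big/\int\kappa^{d/(d+2)}.$$
Thus $\Phi(f_*)=\Phi^*$, and Lemma 2 gives the lower bound.

For the upper bound, fix $\eta\in(0,1)$. The set $\{f\in\mathcal F(K):f(0)=0\}$ is compact in the supremum norm. By Lemma 2, it is covered by finitely many balls $\mathcal B_{\delta_j/4}(f_j)$ with $\delta_j\le1$ and
$$\limsup_n n^\theta R_n(\mathcal B_{\delta_j}(f_j))\le c_d\Phi^*+\eta.$$
Adding a constant to $f_j$ does not change this risk. Let $\delta_*=\min_j\delta_j/4$.

Partition $\Omega$ into finitely many cubes on which every $f\in\mathcal F(K)$ oscillates by at most $\delta_*/2$. Use the first $m=\lceil\eta n\rceil$ observations, with mean response $\bar y$, to define on each cube $D$
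$$\tilde f=\bar y+\Big(m\int_D\kappa\Big)^{-1}\sum_{i\le m}(y_i-\bar y)\mathbf 1\{x_i\in D\}.$$
Then $\|\tilde f-f\|_\infty\le\delta_*/2+Z$, where $\mathbb EZ^2=O(1/n)$ uniformly in $f$.

Choose $j$ and $b\in\delta_*\mathbb Z$ with $\|\tilde f-f_j-b\|_\infty\le\delta_j/4+2\delta_*$. Apply to the remaining observations a nearly minimax estimator for $\mathcal B_{\delta_j}(f_j+b)$, clipped to within $1$ of $f_j+b$. If no such pair exists, output $\tilde f$.

When $Z\le\delta_*/2$, a pair exists and $f$ lies in the selected class. The opposite event has probability $O(1/n)$, and the loss is always at most $C(1+Z^2)$. That event therefore contributes $O(1/n)=o(n^{-\theta})$ to the risk. Hence
$$\limsup_n n^\theta R_n(\mathcal F(K))\le(1-\eta)^{-\theta}(c_d\Phi^*+\eta).$$
Let $\eta\downarrow0$. ∎

### A.4 Two lemmas for Theorem 2

Let $J$ be a power of two and $G=\{(i-\frac12)/J:1\le i\le J\}$. On a power of $G$, the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_G$ refer to the uniform probability measure. Put
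$$\phi_t(x)=\operatorname{sign}(x)\min\{(|x|-t)_+,\,t\}.$$

**Lemma 3.** *Let $X=X_1\times\dots\times X_p$ be finite, and let $H_1,\dots,H_p$ be real symmetric matrices indexed by $X$. Suppose that $H_j(x,y)=0$ unless $x$ and $y$ agree outside the $j$th factor, and that all diagonal entries of $e^{-H_j}$ are at most $M_j/\#X_j$. Then $\operatorname{tr}e^{-\sum_jH_j}\le\prod_jM_j$.*

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $k\le39$, let $h>0$, let $L\ge1$ be an integer, and let $J$ be sufficiently large in terms of $h$ and $L$. For every $g\in\mathcal C_k$ there is a positive semidefinite matrix $H$ indexed by $G^k$ such that:*

*(a) all diagonal entries of $e^{-H}$ are at most $C2^L(h^{-1/2}+L)^k/J^k$;*

*(b) for every $f\in\mathcal C_k$, the function $w=\phi_{C_0h}(f-g)$ satisfies*
$$\langle w,Hw\rangle\le Ch\int_{[0,1]^k}(|f-g|-h)_++Ch^22^{-L}.$$

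### A.5 Proof of Lemma 3

Sutter et al. (2017, Corollary 3.3) prove that, for Hermitian matrices $Y_j$ and a fixed probability density $\beta_0$ on $\mathbb R$,
$$\log\big\|e^{\sum_jY_j}\big\|_{\rm HS}\le\int\beta_0(t)\log\Big\|\prod_je^{(1+it)Y_j}\Big\|_{\rm HS}\,dt,$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. With $E_j=e^{-(1+it)H_j/2}$, it therefore suffices to prove $\|E_1\cdots E_p\|_{\rm HS}^2\le\prod_jM_j$ for each $t$.

Each $E_j$ changes only the $j$th factor. Writing $z^j=(y_1,\dots,y_j,x_{j+1},\dots,x_p)$, we get
$$(E_1\cdots E_p)(x,y)=\prod_jE_j(z^{j-1},z^j).$$
Since $E_jE_j^*=e^{-H_j}$, every row of $E_j$ has squared norm at most $M_j/\#X_j$. Sum the squared modulus of the product over $y_p,\dots,y_1$ in that order, and then over $x$. ∎

### A.6 Proof of Lemma 4

Constants that depend on $k\le39$ are absolute. Steps 1 and 2 use Macbeath regions, as in Arya et al. (2023). We count them with the logarithmic Laplace transform, a device used by Klartag (2006).

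*Step 1: A cover adapted to $g$.* For $x\in(0,1)^k$, define the symmetric convex body
$$S(x)=\{z:\ x\pm z\in[0,1]^k,\ \ g(x+z)+g(x-z)-2g(x)\le h\}.$$
If the affine function $\ell$ supports $g$ at $x$, then $0\le g-\ell\le h$ on $x+S(x)$.

For $y\in x+S(x)/2$ and $z\in S(x)/2$, the second difference at $y$ with step $z$ is thus at most $2h$. By convexity, $z/2\in S(y)$. Using this in both directions gives
$$y\in x+S(x)/8\ \Longrightarrow\ S(x)/4\subset S(y)\subset4S(x).\tag{A.3}$$

Choose a maximal family of points $z_i$ whose *cores* $z_i+S_i/600$ are disjoint, where $S_i=S(z_i)$. Put
$$B_i=z_i+S_i/32,\qquad B_i^*=z_i+S_i/8.$$
The core of any $x$ meets some chosen core. Then $S(x)\subset16S_i$ by (A.3), and so $x\in B_i$. Hence the $B_i$ cover $(0,1)^k$.

If $y\in B_i^*$, then the $i$th core lies in $y+S(y)$ and has volume at least $c|S(y)|$. Hence each point lies in at most $C$ of the $B_i^*$.

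*Step 2: Counting.* For $p\in\mathbb R^k$, let $x(p)$ and $\Sigma(p)$ be the mean and covariance of the density proportional to $\exp\{(p^Ty-g(y))/h\}$ on $[0,1]^k$. As for any such exponential family, $p\mapsto x(p)$ is a diffeomorphism onto $(0,1)^k$, with derivative $\Sigma(p)/h$.

An isotropic log-concave density $\pi$ on $\mathbb R^k$ satisfies $\pi(z)\ge2^{-k}\pi(0)$ for $\|z\|\le1/9$ (Lovász and Vempala, 2007, Theorem 5.14). Consequently $S(x(p))$ contains $\Sigma(p)^{1/2}B(0,1/(18k))$, and
$$|S(x(p))|^2\ge c\det\Sigma(p).$$

If $p_j<0$, the conditional log-density of $y_j$ has slope at most $p_j/h$. Comparison with an exponential variable gives $x_j(p)\le h/|p_j|$. Together with the symmetric bound, this yields
$$-h/x_j(p)\le p_j\le1+h/(1-x_j(p)).$$

Let $D$ be a product of intervals $[r_j,2r_j]$ or $[1-2r_j,1-r_j]$, with $r_j\in\{\frac14,\frac18,\dots\}$. Changing variables to $p$ gives $\int_D|S(x)|^{-2}dx\le Ch^{-k}\prod_j(1+2h/r_j)$. By the Cauchy–Schwarz inequality,
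$$\int_D|S(x)|^{-1}dx\le C\prod_j(r_j/h+2)^{1/2}.$$

Put $Q_l=[2^{-l},1-2^{-l}]^k$. Summing over $D$ shows that $\int_{Q_{l+1}}|S|^{-1}\le C(h^{-1/2}+l)^k$. If $B_i$ meets $Q_l$, its core lies in $Q_{l+1}$ and, by (A.3), contributes at least $c$ to this integral. Thus
$$\#\{i:B_i\cap Q_l\ne\emptyset\}\le C(h^{-1/2}+l)^k.\tag{A.4}$$

*Step 3: Nested partitions.* Partition $(0,1)^k$ into sets $D_i\subset B_i$. By Auerbach's lemma, choose centered parallelotopes $\Pi_i$ with $S_i\subset\Pi_i\subset kS_i$.

For $s\ge0$, define a partition $\mathcal D_s$ as follows. If $B_i$ meets $Q_{L+s}$, cut $D_i$ along the dyadic subdivision of $z_i+\Pi_i$ into $2^{ks}$ parts, and call the resulting atoms *regular*. Merge all other $D_i$ into one *exceptional* atom.

These partitions are nested. The exceptional atom misses $Q_{L+s}$, so it contains a fraction at most $C2^{-L-s}$ of the grid. By (A.4),
$$\#\mathcal D_s\le C(h^{-1/2}+L)^k4^{ks}.$$

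*Step 4: Oscillation.* Let $v=f-g$, and let $a_i$ be the average of $(|v|-h)_+$ over $B_i^*$.

A convex function $\psi$ on $B_i^*$ satisfies $|\psi|\le C\operatorname{avg}_{B_i^*}|\psi|$ on $z_i+S_i/16$. For the upper bound at $y$, average over $y+S_i/16$. For the lower bound, average $\psi(y)\ge2\psi((y+z)/2)-\psi(z)$ over $z\in B_i^*$. It follows that $\psi$ has Lipschitz constant at most $C\operatorname{avg}_{B_i^*}|\psi|$ on $B_i$, in the norm with unit ball $S_i$.

Apply this to $f-\ell$ and $g-\ell$, where $\ell$ supports $g$ at $z_i$. For an absolute $C_1$ and every regular atom $E\subset D_i$ of $\mathcal D_s$, we get
$$\sup_{B_i}|v|\le C_1(a_i+h),\qquad\operatorname{osc}_Ev\le C_12^{-s}(a_i+h).$$
Set $C_0=2C_1$. If $a_i\le h$, then $w=0$ on $B_i$. Otherwise we use that $\phi_{C_0h}$ is 1-Lipschitz and bounded by $C_0h$. In both cases,
$$(\operatorname{osc}_Ew)^2\le C2^{-s}ha_i.\tag{A.5}$$

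Let $\nu$ be the uniform probability on $G^k$, and choose $s_0\ge0$ with $4^{-s_0}\le h^22^{-L}$. Every $B_i$ used at a level $s<s_0$ is convex and contains a ball of radius $c\min(h,2^{-L-s_0})$. So $\nu(B_i)\le2|B_i|$ for large $J$, uniformly in $g$.

At these levels we use (A.5) and the bounded overlap of the $B_i^*$. At levels $s\ge s_0$ we use $\operatorname{osc}_Ew\le C2^{-s}$, which holds because $v$ is $\sqrt k$-Lipschitz. Altogether,
$$\sum_{s\ge0}\ \sum_{E\in\mathcal D_s\text{ regular}}\nu(E)(\operatorname{osc}_Ew)^2\le Ch\int(|v|-h)_++Ch^22^{-L}.\tag{A.6}$$

*Step 5: The matrix.* Since the partitions are nested, we can order $G^k$ so that every atom of every $\mathcal D_s$ is an interval. Let $M$ be the least power of two that is at least $2^L(h^{-1/2}+L)^k$. Cut the ordered grid into
$$n_s=\min\{M2^{(2k+1)s},J^k\}$$
intervals of equal size, and let $P_s$ average over these intervals. The $P_s$ are increasing orthogonal projections, eventually equal to $I$. Define
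$$H=(2k+2)\sum_{s\ge0}(I-P_s).$$
Then $e^{-H}\preceq\sum_se^{-(2k+2)s}P_s$, and $P_s$ has diagonal entries $n_s/J^k$. So the diagonal of $e^{-H}$ is at most $2M/J^k$, which proves (a).

If $P_s\ne I$, at most $\#\mathcal D_s$ intervals meet more than one atom. Together with the exceptional atom, they have $\nu$-measure at most $C2^{-L-s}$. They therefore contribute at most $Ch^22^{-L-s}$ to $\|w-P_sw\|_G^2$. Every other interval lies in a regular atom. Summing over $s$ and using (A.6) proves (b). ∎

### A.7 Proof of Theorem 2

For $d<20$ the result follows from (F1). For $d\ge20$, split the coordinates into blocks of sizes between 20 and 39.

Fix $g\in\mathcal C_d^0$ and $0<\delta\le d$, and put $\lambda=\max(d,1/\delta)$. We first show that the set $\{f\in\mathcal C_d^0:\|f-g\|_2\le\delta\}$ has a $\delta/2$-net, contained in itself, of logarithmic size at most $(C\lambda)^{d/2}$.

*Step 1: Levels.* Write $v=f-g$, so that $\|v\|_\infty\le d$. For $m\ge0$, put
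$$t_m=2^m\delta/16,\qquad h_m=t_m/C_0,\qquad L_m=3m+1,\qquad v_m=\phi_{t_m}(v).$$
Then $|v-\sum_mv_m|\le\delta/16$. Only levels with $t_m\le d$ are needed, and these satisfy $2^m\le16\lambda^2$.

Take $J$ large enough for Lemma 4 at these finitely many levels. Differences of members of $\mathcal C_d^0$ are uniformly bounded and Lipschitz. So we may also assume that restricting any set of coordinates to $G$ changes their mean squares by at most $\delta^2/100$.

*Step 2: Quadratic forms.* Fix a block $B$ of size $k$ and a level $m$. For each grid value of the other coordinates, apply Lemma 4 with $(h_m,L_m)$ to the restriction of $g$. Let $H_{B,m}$ be the direct sum of the resulting matrices, and put $H_m=\sum_BH_{B,m}$. These matrices do not depend on $f$.

We have $\sum_mh_m(|v|-h_m)_+\le2v^2$ and $\sum_mh_m^22^{-L_m}\le C\delta^2$. Averaging Lemma 4(b) over the other coordinates, and summing over levels and blocks, gives
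$$\sum_m\langle v_m,H_mv_m\rangle\le Cd\,\delta^2.\tag{A.7}$$

Since $20\le k\le39$ and $32^m\le C\lambda^{10}$,
$$2^{L_m}(h_m^{-1/2}+L_m)^k\le C8^m\{(\lambda2^{-m})^{k/2}+2^m\}\le C2^{-m}\lambda^{k/2}.$$
Lemmas 3 and 4(a) therefore give
$$\operatorname{tr}e^{-H_m}\le2^{-m}(C\lambda)^{d/2}.\tag{A.8}$$

*Step 3: Approximation at each level.* Let $\eta\in(0,1)$ be a small absolute constant, chosen in Step 4. Let $V_m$ be spanned by the eigenvectors of $H_m$ with eigenvalues at most $d/\eta$. By (A.7) and (A.8),
$$\sum_m\operatorname{dist}_G(v_m,V_m)^2\le C\eta\delta^2,\qquad\dim V_m\le e^{d/\eta}2^{-m}(C\lambda)^{d/2}.$$

Since $\|v_m\|_G\le2\delta$, the projection of $v_m$ lies in the ball of radius $2\delta$ in $V_m$. Take a $\sqrt\eta\,2^{-m}\delta$-net of that ball. The product of these nets has logarithmic size at most
$$\sum_m\dim V_m\cdot\log(1+2^{m+2}/\sqrt\eta)\le(C_\eta\lambda)^{d/2},$$
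where $C_\eta$ depends only on $\eta$. For each $f$, this product contains a tuple $(w_m)$ with $\sum_m\|v_m-w_m\|_G^2\le C\eta\delta^2$.

*Step 4: Recombining the levels.* Let $\tau=1/128$. Obtain $\tilde w_m$ by clipping $w_m$ to $[-t_m,t_m]$ and setting it to zero where $|w_m|\le\tau t_m$.

Where $|v_m-w_m|\le\tau t_m$, we have $|v_m-\tilde w_m|\le2\tau t_m\mathbf 1\{|v|>t_m\}$. Elsewhere, $|v_m-\tilde w_m|\le2t_m$. Summing the two geometric series gives, pointwise,
$$\sum_m|v_m-\tilde w_m|\le4\tau|v|+\frac4\tau\max_m|v_m-w_m|.$$
Hence, for a sufficiently small absolute $\eta$,
$$\Big\|v-\sum_m\tilde w_m\Big\|_G\le\frac\delta{16}+\frac\delta{16}+C\sqrt\eta\,\delta\le\frac\delta5.$$
Two functions assigned the same tuple are at $L_2$ distance at most $(4/25+1/100)^{1/2}\delta<\delta/2$. Choosing one function for each tuple that occurs gives the required net.

*Step 5: Iteration.* The class $\mathcal C_d^0$ lies within distance $d$ of its member $0$. Apply the above successively at the radii $\delta=d2^{-j}>\epsilon$. Each has $\lambda\le1/\epsilon$. At most $1+2\log_2d$ of them have $\lambda=d$, and the rest contribute a geometric series. Thus
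$$\log N_d(\epsilon)\le(3+2\log_2d)(C/\epsilon)^{d/2}.$$
The first factor is absorbed by enlarging $C$. ∎

### A.8 Proof of Theorem 3

Part (ii) follows from (i) and Theorem 1 by taking $a=\sigma=1$ and letting $n\to\infty$.

For (i), subtract a linear function and rescale, so that $K=[0,1]^d$, $\sigma\ge2^{-d}$ and $T:=n/\sigma^2\ge(Cd)^{3d/2}$.

*Step 1: Upper bound.* Let $\bar y$ be the mean response in one half of the sample. It estimates $\int f$ with mean squared error at most $C(\sigma^2+d^2)/n$. On the other half, use least squares over $\bar y+\mathcal N$, where $\mathcal N$ is the $\epsilon$-net from Theorem 2.

By (F2), applied conditionally on $\bar y$, the risk is at most
$$C\{\epsilon^2+(\sigma^2+d^2)(C/\epsilon)^{d/2}/n\}\le C\{\epsilon^2+(C_2/\epsilon)^{d/2}/T\}$$
for an absolute $C_2$. Take $\epsilon=C_2T^{-\theta/2}$, which is at most $1/d$ by the assumption on $T$. The risk is then at most $CT^{-\theta}$.

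*Step 2: Overlapping bumps.* Let $b(x)=(r^2-\|x\|^2)_+/2$, and choose $r$ so that
$$\int b^2=\frac{2\omega_dr^{d+4}}{(d+2)(d+4)}=\frac1T.$$
Since $\omega_d\ge(2/\sqrt d)^d$, the assumption on $T$ gives $r\le1/(4d)$. Hence $[r,1-r]^d$ has volume at least $1/2$.

Draw $M=\lceil1/(4\omega_dr^d)\rceil$ independent uniform points $z_j$ from this cube, and put $b_j=b(\cdot-z_j)$. Let $O_j$ be the part of $B(z_j,r)$ that lies in no other ball. Given $z_j$, each point of $B(z_j,r)$ lies in $O_j$ with probability at least $1/2$. So we can fix the centers such that
$$\sum_j\int_{O_j}b_j^2\ge\frac M2\int b^2\ge\frac{r^4}{4(d+2)(d+4)}.$$

*Step 3: Assouad's argument.* Let $\xi$ be uniform on $\{0,1\}^M$, and put $f_\xi=q+\max_j\xi_jb_j$. This is a maximum of $q$ and affine functions with slopes $z_j\in[0,1]^d$, so $f_\xi\in\mathcal C_d$. On $O_j$ it equals $q+\xi_jb_j$.

Changing $\xi_j$ changes $f_\xi$ by at most $b_j$ pointwise. The two laws of the data therefore have Kullback–Leibler divergence at most $1/2$, and total variation distance at most $1/2$. It follows that $\mathbb E\operatorname{Var}(\xi_j\mid\text{data})\ge1/8$, even if the other coordinates of $\xi$ are revealed. As the $O_j$ are disjoint, the Bayes risk is at least
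$$\frac18\sum_j\int_{O_j}b_j^2\ge\frac{c\,r^4}{d^2}.$$
Finally,
$$r^4\ge(\omega_dT)^{-\theta}\ge\{d/(2\pi e)\}^{2d/(d+4)}T^{-\theta}\ge c\,d^2T^{-\theta}.$$
Hence $R_n(\mathcal C_d)\ge cT^{-\theta}$. ∎
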